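# Deadlines in Federated Learning With Differential Privacy: The Exact Error Exponent for High-Dimensional Strongly Convex Tasks on Tree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning (FL) server can pay for more data and weaker privacy, but it has a deadline and its clients answer at different speeds. We determine how much accuracy the deadline allows. We consider regularized smooth Lipschitz convex losses, record-level differential privacy (DP), and a tree network with known delays on which messages may overlap in time. The usual star with unequal response times is a special case. Let client $k$ have weight $p_k$, smoothness $\rho_k$ and delay $t(c,k)$ from a point $c$ of the network, let $\mu$ be the regularization strength, and let $\theta$ solve $\min_c\sum_k p_k\rho_k\sinh^2(\theta\,t(c,k))=\mu$. For deadlines $D$ above twice the network diameter, we give a private algorithm with error $O(\lambda^2e^{-2\theta D})$ plus sampling and privacy noise, where $\lambda$ is the smallest non-IID degree. We prove that every private protocol, with any messages and computation, has worst-case error $\Omega(\lambda^2e^{-2\theta D})$. This converse assumes a dimension of at least order $D^3$ times a logarithmic factor, and a DP parameter $\delta$ below order $1/(D\times\text{number of records})$. The constants depend only on the network, weights and curvatures. In this regime, the payment needed for a target error jumps from polynomial to exponential across a deadline window of constant width.**

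***Index Terms*—Federated learning, differential privacy, response time, minimax error, asynchronous optimization.**

## I. Introduction

In federated learning (FL) with differential privacy (DP), clients train a shared model while each protects its records from all other parties [2], [3]. Clients differ in data distribution, privacy budget, cost and response time, and a server with a deadline must weigh these attributes against each other.

Huang et al. [1] formulate this decision as a Stackelberg game in which the server chooses clients, a number of iterations and a reward. They measure accuracy by an upper bound for noisy gradient descent. Each iteration lasts as long as the slowest selected client, and the bound contains a term that decays with the number of iterations and that no reward reduces.

An upper bound for one algorithm cannot show whether that term is intrinsic. Three questions remain.

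First, can money replace time? A client with abundant data and a large privacy budget might describe its whole loss function at once. Lower bounds for methods that exchange gradients do not exclude this.

Second, if time is needed, how do unequal response times combine? Waiting for the slowest client wastes the fast ones, while dropping it changes the objective.

Third, how should aggregation be organized when edge servers lie between the clients and the cloud?

We answer these questions for regularized smooth Lipschitz convex losses on tree networks with known delays and overlapping messages. The main results are as follows.

- *An exact exponent:* One scalar equation defines a rate $\theta$ from the weights, curvatures and delays. Once the deadline $D$ exceeds twice the diameter, a private algorithm attains error $O(\lambda^2e^{-2\theta D})$ plus noise (Theorem 1). It divides the regularizer among the clients according to their delays.
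- *A converse for all private protocols:* In high dimension and for small $\delta$, no protocol improves the first term by more than a constant factor (Theorem 2). Data sizes and privacy budgets enter the dimension requirement only through a logarithm.
- *Consequences for the server:* In that regime, the required payment has a sharp threshold in the deadline. For ill-conditioned tasks on a star with common smoothness and no dominant client, the root-mean-square response time takes the place of the largest one.

Section II gives the model and Section III the results. Section IV discusses the assumptions, Section V evaluates the exponent, Section VI reviews related work, and Section VII concludes. Proofs are in the appendices.

## II. System Model

### A. Learning Task

There are $K\ge2$ clients with weights $p_k>0$ summing to one. Client $k$ contributes $B_k$ records in total, drawn independently from an unknown distribution $P_k$. We identify a record with its loss $\ell:\mathbb R^d\to\mathbb R$. The loss is convex, $C$-Lipschitz and $\rho_k$-smooth, with $\rho_k>0$, and additive constants are ignored. For $\mu>0$, let

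$$F_k(w)=\mathbb E_{\ell\sim P_k}\ell(w)+\frac\mu2\|w\|^2,\qquad F=\sum_kp_kF_k,\qquad w^*=\arg\min F. \tag{1}$$

### B. Clients' Attributes

*1) Non-IID Degree:* As in [1], we assume $\|\nabla F_k(w)-\nabla F(w)\|\le\lambda_k$ for all $w$, where $\lambda_k>0$ is known. Put $\lambda=\min\{C,\lambda_1,\dots,\lambda_K\}$. A *task* is a choice of $P_1,\dots,P_K$ satisfying these assumptions.

*2) Response Time:* The network is a tree $\mathcal T$ with known positive integer edge delays, measured in slots. Its leaves are the clients. Its inner vertices are the server $o$ and any relays, and they hold no data. We subdivide the edges so that each has delay one.

We regard $\mathcal T$ as a metric space that includes the points inside edges, with distance $t(\cdot,\cdot)$ and diameter $\bar t$. Computation time is included in the delays. The setting of [1] is the star with $t(o,k)=t_k/2$, where $t_k$ is the response time.

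*3) Privacy Budget:* Client $k$ has parameters $\epsilon_k>0$ and $\delta_k\in(0,1)$.

### C. Private Protocols and the Server's Error

In each slot $\tau=0,\dots,D$, each client posts a finite string of any length. The string may depend on its records, its private state, public coins, and everything posted by each other client $l$ up to slot $\tau-t(k,l)$. The server outputs $\hat w$ from the messages that reach it by slot $D$. This covers all computation by the server and relays, since a client can repeat that computation itself.

*Definition 1:* A protocol is *private* if the following holds for each client $k$, each value of the public coins, and each adaptive way of supplying its incoming messages. Replacing one of its records by another admissible loss changes the probability $\Pr[E]$ of any event about its posted sequence to at most $e^{\epsilon_k}\Pr[E]+\delta_k$.

The best achievable error is

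$$\mathcal E(D)=\inf_{\text{private protocols}}\ \sup_{\text{tasks}}\ \mathbb E\,[F(\hat w)-F(w^*)]. \tag{2}$$

We call $(\mathcal T,\mu,(p_k,\rho_k)_k)$ the *profile*. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on the profile.

## III. Optimal Error Under a Deadline

### A. The Deadline Exponent

*Definition 2:* The *deadline exponent* is the number $\theta>0$ with

$$\boxed{\ \min_{c\in\mathcal T}\ \sum_{k=1}^Kp_k\rho_k\sinh^2\!\big(\theta\,t(c,k)\big)=\mu.\ } \tag{3}$$

From now on $c$ denotes a minimizer, called the *center*. A *branch* is a component of $\mathcal T\setminus\{c\}$. Define

$$\phi_k=2\theta\,t(c,k),\qquad \mu_k=\rho_k\sinh^2\frac{\phi_k}2,\qquad \gamma_k=\frac{\rho_k}2\sinh\phi_k. \tag{4}$$

*Lemma 1:* Equation (3) has a unique positive solution. The center is not a client, $\sum_kp_k\mu_k=\mu$, and each branch carries at most half of $\sum_kp_k\gamma_k$.

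The proof is given in Appendix A.

### B. An Algorithm Attaining the Exponent

Let $\hat L_k$ be the average loss of client $k$'s records, and put $f_k=\hat L_k+\frac{\mu_k}2\|\cdot\|^2$. By Lemma 1, $\sum_kp_kf_k$ is the empirical version of $F$.

For an edge $uv$, let $\mathcal K_{uv}$ be the set of clients on the side of $u$. Let $\omega_{uv}=\omega_{vu}$ be the sum of $p_k\gamma_k$ over the side of the edge away from $c$. If $c$ lies inside the edge, both sides give the same sum by Lemma 1. To *release* a vector with sensitivity $S$, client $k$ adds Gaussian noise whose variance in each coordinate is

$$2DS^2\big(\epsilon_k+\ln(1/\delta_k)\big)/\epsilon_k^2. \tag{5}$$

**Algorithm 1: Private Splitting With Delay-Matched Regularization.**

1. In slot 0, a client $k_0$ with the smallest $\lambda_k$ releases the minimizer of $\hat L_{k_0}+\frac\mu2\|\cdot\|^2$, with $S=2C/(\mu B_{k_0})$. Call the result $w_0$.
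2. On receiving $w_0$, each client releases $\nabla f_k(w_0)$, with $S=2C/B_k$. Call the result $g_k$.
3. In slot $2\bar t$, each vertex $u$ sends each neighbor $v$ the vector
$$m_{u\to v}=w_0-\omega_{uv}^{-1}\textstyle\sum_{k\in\mathcal K_{uv}}p_kg_k.$$
4. In each later slot, every vertex $u$ uses the vectors $m_{v\to u}$ sent in the preceding slot.
   - An inner vertex computes $w_u=\sum_v\omega_{uv}m_{v\to u}/\sum_v\omega_{uv}$.
   - A client $u=k$ computes $w_k=\arg\min_w\{f_k(w)+\frac{\gamma_k}2\|w-m_{v\to k}\|^2\}$.
   - The vertex sends $m_{u\to v}=2w_u-m_{v\to u}$ to each neighbor. A client releases this vector with $S=4C/(\gamma_kB_k)$.
5. In slot $D$, the server outputs $w_o$.

Vertices of degree two simply forward their messages in Step 4.

*Theorem 1:* For every profile, every dimension and every $D>2\bar t$, Algorithm 1 is private. On every task,

$$\mathbb E\,[F(\hat w)-F(w^*)]\le A_1\big(\lambda^2e^{-2\theta D}+\mathcal N\big), \tag{6}$$

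where $A_1$ depends only on the profile and

$$\mathcal N=C^2\sum_k\left(\frac1{B_k}+\frac{dD\,(\epsilon_k+\ln(1/\delta_k))}{B_k^2\epsilon_k^2}\right). \tag{7}$$

The proof is given in Appendix B.

*Remark 1:* The share $\mu_k$ is just enough curvature for client $k$ to contract errors by $e^{-\phi_k}$. This compensates for its round trip to the center. Equation (3) says that the shares use up the regularizer.

### C. A Converse for All Private Protocols

*Theorem 2:* There is an absolute constant $A_0$ with the following property. Suppose that $D>2\bar t$ and

$$D\sum_kB_k\delta_k\le\frac1{40},\qquad d\ge A_0D^3\ln\!\Big(KD\max_kB_k(1+\epsilon_k)\Big). \tag{8}$$

Then

$$\mathcal E(D)\ge\lambda^2e^{-2\theta D}/A_2, \tag{9}$$

where $A_2$ depends only on the profile.

The proof is given in Appendix C. The optimum consists of random blocks whose sizes decay at rate $\theta$. Each client holds links from earlier blocks to later ones, hidden among decoys. Privacy prevents it from revealing a link before it learns which candidate is real. Each block has two rows, and different branches read these rows at different angles. The balance in Lemma 1 lets us choose angles at which all gradients cancel.

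*Corollary 1:* If $D>2\bar t$, (8) holds and $\mathcal N\le\lambda^2e^{-2\theta D}$, then $\mathcal E(D)=\Theta(\lambda^2e^{-2\theta D})$.

*Remark 2:* These conditions are compatible. For fixed $\epsilon_k$, $C$ and $\lambda$, they hold for all large $D$ with $d=D^5$, $B_k=\lceil e^{3\theta D}\rceil$ and $\delta_k=B_k^{-2}$. In this regime, the non-IID degrees affect only the prefactor.

### D. Consequences for the Server

*Corollary 2:* The exponent has the following properties.

1. On a star, let $\theta_0>0$ solve
$$\sum_kp_k\rho_k\sinh^2(\theta_0t_k/2)=\mu. \tag{10}$$
Then $\theta\ge\theta_0$. Equality holds exactly when no client contributes more than half of $\sum_kp_k\rho_k\sinh(\theta_0t_k)$.
2. On any tree, let $M=\min_{x\in\mathcal T}\sum_kp_k\rho_kt(x,k)^2$. Then $\theta\sim\sqrt{\mu/M}$ as $\mu\to0$.
3. On a star with $\rho_k=\rho$ and $\max_kp_kt_k\le\frac12\sum_kp_kt_k$, as $\mu\to0$,
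$$\theta\sim\frac{2\sqrt{\mu/\rho}}{t_{\rm rms}},\qquad t_{\rm rms}^2=\sum_kp_kt_k^2. \tag{11}$$

*Remark 3:* A synchronous protocol is also a protocol on the star in which every response time equals $t_{\max}$. Suppose $\rho_k=\rho$ and $\max_kp_k\le1/2$, and put $\kappa=1+\rho/\mu$. Under (8), its exponent is at most

$$\theta_{\rm sync}=\frac2{t_{\max}}\operatorname{arsinh}\sqrt{\mu/\rho}=\frac1{t_{\max}}\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{12}$$

In the setting of (11), synchronization therefore loses a factor tending to $t_{\max}/t_{\rm rms}$.

*Remark 4:* If the center is a vertex, a single aggregator placed there attains $\theta$, with all other relays only forwarding. To see this, apply Theorem 1 to the star with arms $t(c,k)$. Under (8), intermediate aggregation then cannot improve the exponent.

Now suppose that client $k$ supplies $B_k$ records if and only if it is paid at least $s_kB_k$, where $s_k>0$. Fix the $\epsilon_k$ and set $\delta_k=1/(40KDB_k^2)$. Let $R(D,\alpha)$ be the least total payment for which $\mathcal E(D)\le\alpha$.

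*Corollary 3:* Let $D>2\bar t$ and $D^*=\frac1{2\theta}\ln(\lambda^2/\alpha)$. There is a constant $D_0$, depending only on the profile, such that:

1. If $D\ge D^*+D_0$, then $R(D,\alpha)$ is at most polynomial in $d$, $D$ and $1/\alpha$, with the other parameters fixed.
2. If $D\le D^*-D_0$, then
$$R(D,\alpha)\ge\frac{\min_ks_k}{KD(1+\max_k\epsilon_k)}\exp\!\Big(\frac d{A_0D^3}\Big). \tag{13}$$

The proofs of the corollaries are given in Appendix A. Bound (13) is exponential in $d/D^3$ and applies to every reward rule that covers the clients' data costs.

## IV. Discussion on Differential Privacy and the Model

Privacy is what makes $\theta$ finite here. Without it, each client could describe its empirical loss in one long message, and only sampling error would remain. Some restriction on $B_k\delta_k$ is also necessary, because publishing $\lfloor\delta_kB_k\rfloor$ randomly chosen records is $(0,\delta_k)$-DP.

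Theorem 2 is a worst-case statement. Its records have descriptions polynomial in the data sizes, privacy budgets, $K$ and $D$. Losses with short sufficient statistics, or tasks in low dimension, may be learned faster. We do not claim that the dimension requirement or the noise term $\mathcal N$ is optimal.

The exact exponent uses overlapping messages. Suppose that a client on a star must finish one job before starting another, but can answer all waiting requests in one job. Its response time then at most doubles. Doubling all delays halves $\theta$, so our bounds determine the exponent of that model within a factor of two.

## V. Numerical Results

Table I evaluates (10) and (12). There are 100 equally weighted clients with common smoothness. Of these, 95 respond in 1 s and five respond in 20 s. No client is dominant, so $\theta=\theta_0$. The entries are values of the formulas, not training experiments.

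**TABLE I. Error Exponents per Second**

| $\rho/\mu$ | Optimal $\theta$ | Synchronous $\theta_{\rm sync}$ | Ratio |
|---|---|---|---|
| 10 | 0.1134 | 0.0311 | 3.64 |
| 100 | 0.0425 | 0.0100 | 4.25 |
| 1000 | 0.0138 | 0.00316 | 4.36 |

The ratio approaches $t_{\max}/t_{\rm rms}\approx4.37$. This gain keeps all five slow clients in the objective.

## VI. Related Work

*Federated Learning With DP:* Client selection and incentive designs use convergence bounds for particular algorithms [1], [2], [22]. Statistical and communication-cost limits are studied in [3], [4], [23], [24]. Gao et al. [4] leave open a rigorous round lower bound for general private algorithms. For locally private convex optimization, Smith et al. [6] treat restricted oracles, and Dagan and Feldman [5] prove unrestricted one-round lower bounds. These works do not determine a rate for unequal delays.

*Optimization With Delays:* The rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round is classical for structurally restricted distributed methods [7]. Network lower bounds in oracle models appear in [8]. Unequal speeds are studied in [9], [10], and the heterogeneous-data bound of [9], under different assumptions, is governed by the slowest worker. We know of no earlier form of (3), even without privacy.

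*Techniques:* The client step is Peaceman–Rachford splitting, used for FL in [11], and its contraction factor is known [12]. The inner vertices are the scattering junctions of wave digital filters [13]. Scattering has also been used to stabilize delayed optimization [14]. Our addition is the delay-matched division of the regularizer and the norm that yields the exact rate.

The converse draws on pointer chasing [16], which Joseph et al. [17] used for local privacy. It also uses smooth convex interpolation [18], fingerprinting [19], and the idea of changing one party at a time [20]. Balanced planar configurations resembling ours occur in eigenvalue optimization on graphs [21].

## VII. Conclusion

For regularized smooth Lipschitz convex tasks on trees with overlapping messages, (3) gives the exact rate at which private FL converts time into accuracy. This holds in high dimension, for small $\delta$, and until sampling and privacy noise dominate. The exact exponents for networks with cycles and for clients that cannot overlap their jobs remain open.

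## Appendix A: Proofs of Lemma 1 and the Corollaries

*Lemma 1.* Every point of $\mathcal T$ is at distance at least one from some client. The sum in (3) is therefore strictly increasing in $\theta$ and tends to infinity uniformly in $c$. By compactness, its minimum is continuous and strictly increasing from $0$ to $\infty$. This proves existence and uniqueness. The identity $\sum_kp_k\mu_k=\mu$ restates (3).

Moving from $c$ into a branch $\mathcal B$ changes the sum at the rate

$$2\theta\Big(\sum_{k\notin\mathcal B}p_k\gamma_k-\sum_{k\in\mathcal B}p_k\gamma_k\Big). \tag{14}$$

This rate is nonnegative at a minimizer, which gives the balance condition. If $c$ were a client, its own $\gamma_k$ would vanish and its only branch would carry the whole sum, a contradiction. ∎

*Corollary 1* follows directly from Theorems 1 and 2.

*Corollary 2.* Taking $c=o$ shows $\theta\ge\theta_0$. Equality holds exactly when $o$ minimizes the sum at $\theta_0$. The sum is convex along every path of the tree, so this is equivalent to nonnegativity of (14) in every direction. This proves part 1.

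The inequalities $x^2\le\sinh^2x\le x^2\cosh^2x$ give $\theta^2M\le\mu\le\theta^2M\cosh^2(\theta\bar t)$, which proves part 2. Under the hypothesis of part 3, the same first-order test shows that $o$ attains $M$. Hence $M=\rho t_{\rm rms}^2/4$. ∎

*Corollary 3.* Choose $D_0$ with $e^{2\theta D_0}>\max\{2A_1,A_2\}$. In case 1, the first term of (6) is at most $\alpha/2$, and polynomially large $B_k$ make $A_1\mathcal N\le\alpha/2$.

In case 2, the right side of (9) exceeds $\alpha$. The first condition of (8) holds by the choice of $\delta_k$. Any data sizes achieving error $\alpha$ must therefore violate the second condition, which gives (13). ∎

## Appendix B: Proof of Theorem 1

*1) Privacy.* Replacing one record changes $\nabla\hat L_k$ by at most $2C/B_k$ everywhere. The minimizer of a $\sigma$-strongly convex objective containing $\hat L_k$ therefore moves by at most $2C/(\sigma B_k)$. This justifies the three sensitivities. Each client makes at most $D$ releases.

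We use three facts from [15]:

- A Gaussian release with sensitivity $S$ and variance $\varsigma^2$ is $S^2/(2\varsigma^2)$-zCDP.
- These parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP.

By (5), the total is at most

$$\varrho=\frac{\epsilon_k^2}{4(\epsilon_k+\ln(1/\delta_k))}\le\Big(\sqrt{\epsilon_k+\ln(1/\delta_k)}-\sqrt{\ln(1/\delta_k)}\Big)^2,$$

which gives $(\epsilon_k,\delta_k)$-DP. Rounding releases to finite strings is post-processing, and sufficiently fine rounding is absorbed in (6).

*2) Fixed point.* Let $\tilde w$ minimize $\sum_kp_kf_k$, and put

$$m^*_{u\to v}=\tilde w-\omega_{uv}^{-1}\sum_{k\in\mathcal K_{uv}}p_k\nabla f_k(\tilde w).$$

Since $\sum_kp_k\nabla f_k(\tilde w)=0$, we have $m^*_{u\to v}+m^*_{v\to u}=2\tilde w$. At an inner vertex, the weighted average of the incoming vectors is $\tilde w$. At a client, $\omega_{kv}=p_k\gamma_k$, so the incoming vector is $\tilde w+\nabla f_k(\tilde w)/\gamma_k$ and its proximal point is $\tilde w$. Thus $m^*$ is fixed by the noiseless Step 4.

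*3) One vertex.* Run the noiseless step on two inputs. At a vertex $u\ne c$, call the edge toward $c$ *inward* and the others *outward*. At $u=c$, all edges are outward.

Let $I_0$ and $I_1$ be the sums of $\omega_{uv}\|\Delta m_{v\to u}\|^2$ over the inward and outward edges, respectively. Define $O_0$ and $O_1$ likewise for outgoing messages. With $x=2\theta\,t(c,u)$, we claim

$$e^xO_0+e^{-x}O_1\le e^{-x}I_0+e^xI_1. \tag{15}$$

At an inner vertex, the update reflects the messages about their weighted mean, so $O_0+O_1=I_0+I_1$. This proves (15) when $u=c$.

At any other inner vertex, the inward weight equals the sum of the outward weights. The message sent inward is then the weighted mean of the messages received on outward edges. Convexity gives $O_0\le I_1$, and so

$$e^xO_0+e^{-x}O_1=e^{-x}(I_0+I_1)+(e^x-e^{-x})O_0\le e^{-x}I_0+e^xI_1.$$

At client $k$, we have $x=\phi_k$ and $I_1=O_1=0$. Put $r=\rho_k/2$. Convexity and $2r$-smoothness give $\Delta\nabla\hat L_k=r(\Delta w_k+q)$ for some $q$ with $\|q\|\le\|\Delta w_k\|$. The incoming and outgoing vectors are $w_k\pm\nabla f_k(w_k)/\gamma_k$. Since $\mu_k=r(\cosh x-1)$ and $\gamma_k=r\sinh x$,

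$$\gamma_k\Delta m_{\rm in}=r(e^x\Delta w_k+q),\qquad \gamma_k\Delta m_{\rm out}=-r(e^{-x}\Delta w_k+q).$$

The claim follows from

$$e^{-x}\|e^x\Delta w_k+q\|^2-e^x\|e^{-x}\Delta w_k+q\|^2=(e^x-e^{-x})(\|\Delta w_k\|^2-\|q\|^2)\ge0.$$

*4) The whole network.* Define

$$\|m\|_\theta^2=\sum_{u\to v}\omega_{uv}\,e^{\pm2\theta t(c,u)}\|m_{u\to v}\|^2,$$

with sign $+$ when $uv$ is the inward edge of $u$. The left sides of (15) sum to $\|\Delta m_{\rm new}\|_\theta^2$.

Each edge has length one. Hence the weight of $m_{u\to v}$ in this norm is $e^{2\theta}$ times its weight on the right side of (15) at $v$. This also holds on an edge containing $c$ in its interior, where $t(c,u)+t(c,v)=1$. The right sides therefore sum to $e^{-2\theta}\|\Delta m_{\rm old}\|_\theta^2$.

Writing $\mathbf n(\tau)$ for the noise added in slot $\tau$, we obtain

$$\|m(\tau)-m^*\|_\theta\le e^{-\theta}\|m(\tau-1)-m^*\|_\theta+\|\mathbf n(\tau)\|_\theta, \tag{16}$$

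where $\mathbb E\|\mathbf n(\tau)\|_\theta^2=O(\mathcal N)$.

*5) Initial and final errors.* Strong convexity and the variance of the empirical gradient at $w^*$ give

$$\mathbb E\|\tilde w-w^*\|^2\le\frac{C^2}{\mu^2}\sum_k\frac{p_k^2}{B_k}.$$

Likewise, $w_0$ is within mean squared distance $O(\mathcal N)$ of the minimizer of $F_{k_0}$. At that minimizer, $\|\nabla F\|\le\min\{\lambda_{k_0},2C\}\le2\lambda$, so it is within $2\lambda/\mu$ of $w^*$. The gradients $\nabla f_k$ are Lipschitz, and therefore

$$\mathbb E\|m(2\bar t)-m^*\|_\theta^2=O(\lambda^2+\mathcal N).$$

Iterating (16) and applying Minkowski's inequality gives $\mathbb E\|w_o-w^*\|^2=O(\lambda^2e^{-2\theta D}+\mathcal N)$ in slot $D$. Smoothness of $F$ yields (6). ∎

## Appendix C: Proof of Theorem 2

We write TV for total variation distance.

### 1) Two Lemmas

*Lemma 2:* Let $r,\phi>0$ and $G(x,y)=\big(r(1-e^{-\phi})x,\ r(1-e^\phi)y\big)$. For each finite nonempty set $\mathcal S$ of pairs, there is a convex $2r$-smooth function $\ell_{\mathcal S}$ whose gradients lie in the convex hull of $G\mathcal S$. It satisfies $\nabla\ell_{\mathcal S}(z)=Gz$ at every $z=(x,y)\in\mathcal S$ such that

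$$\|y-y'\|\le e^{-\phi}\|x-x'\|\quad\text{for all }(x',y')\in\mathcal S. \tag{17}$$

*Proof:* Put $W=G-G^2/(2r)$. This operator multiplies $x$ by $\frac r2(1-e^{-2\phi})$ and $y$ by $\frac r2(1-e^{2\phi})$. Define

$$f(u)=\max_{z'\in\mathcal S}\big\{\langle Gz',u\rangle-\tfrac12\langle z',Wz'\rangle\big\},\qquad \ell_{\mathcal S}(z)=\min_u\{f(u)+r\|z-u\|^2\}.$$

This Moreau envelope is convex and $2r$-smooth, and its gradients are subgradients of $f$. At $u=z-Gz/(2r)$, the affine piece indexed by $z'$ equals

$$\tfrac12\langle z,Wz\rangle-\tfrac12\langle z-z',W(z-z')\rangle.$$

Condition (17) makes the last inner product nonnegative, so the piece indexed by $z$ is active. Thus $2r(z-u)=Gz\in\partial f(u)$, which gives $\nabla\ell_{\mathcal S}(z)=Gz$. ∎

*Lemma 3:* Let $\mathcal M$ map matrices $X\in\{0,1\}^{B\times N}$ to a countable set, and let it be $(\epsilon,\delta)$-DP with respect to rows. Draw the columns independently: for each, choose $\nu$ uniformly from $[0,1]$ and fill the column with independent Bernoulli$(\nu)$ entries. Let $\mathcal M_s^b$ be the output law when column $s$ is instead constantly $b$. Then

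$$\frac1N\sum_s\mathrm{TV}(\mathcal M_s^1,\mathcal M_s^0)\le2B\delta+B\sqrt{2B(1+\epsilon)/N}. \tag{18}$$

*Proof:* Let $X_{-i}$ denote all rows except row $i$. Let $\Delta_{is}(X_{-i})$ be the TV distance between the output laws given $X_{-i}$ and $X_{is}=1$ or $X_{is}=0$. Differentiate the output law in the parameter $\nu$ of column $s$, and integrate over $[0,1]$. The derivative is a sum of one-entry differences, and the integration restores the stated distribution of $X_{-i}$. Hence

$$\mathrm{TV}(\mathcal M_s^1,\mathcal M_s^0)\le\sum_{i=1}^B\mathbb E\,\Delta_{is}(X_{-i}). \tag{19}$$

Fix $i$ and $X_{-i}$. The entries of the remaining row $x$ are independent, with means $q_s\in[\frac1{B+1},\frac B{B+1}]$. In particular, $q_s(1-q_s)\ge1/(4B)$.

Let $M_x$ be the output law for row $x$. Define $M'_x=\min\{M_x,e^\epsilon M_0\}+\delta_xM_0$, where $\delta_x$ is the missing mass. DP gives $\delta_x\le\delta$. Thus $\mathrm{TV}(M_x,M'_x)\le\delta$ and $M'_x\le e^{1+\epsilon}M_0$.

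For an output $O'\sim M'_x$, the mutual information therefore satisfies $I(x;O')\le1+\epsilon$. Independence of the entries gives $\sum_sI(x_s;O')\le1+\epsilon$.

Let $\Delta'_s$ be the analogue of $\Delta_{is}$ for $O'$. Pinsker's inequality gives

$$I(x_s;O')\ge2q_s(1-q_s)(\Delta'_s)^2\ge(\Delta'_s)^2/(2B).$$

By Cauchy–Schwarz, $\frac1N\sum_s\Delta'_s\le\sqrt{2B(1+\epsilon)/N}$. Since $\Delta_{is}\le\Delta'_s+2\delta$, (19) gives (18). ∎

### 2) The Random Task

*Geometry.* Choose an inner vertex $v_0$ with $\zeta=t(v_0,c)<1$, taking $v_0=c$ if $c$ is a vertex. Put $h_k=t(v_0,k)\ge1$, $\bar h=\max_kh_k$ and $\psi=2\theta\zeta$. If $\zeta>0$, let $\sigma_k=1$ for clients beyond $c$ as seen from $v_0$, and $\sigma_k=-1$ for the others. If $\zeta=0$, let $\sigma_k=0$. Then

$$\phi_k=2\theta h_k-\sigma_k\psi. \tag{20}$$

By Lemma 1, the branch totals of $p_k\gamma_k$ are the side lengths of a closed, possibly flat, polygon. Hence there are angles $\beta_k$, constant on each branch, with

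$$\sum_kp_k\gamma_k(\cos2\beta_k,\sin2\beta_k)=0.$$

If $\zeta>0$, there are two branches of equal total. In that case take $\beta_k=0$ when $\sigma_k=1$ and $\beta_k=\pi/2$ otherwise.

Put $e_k=(\cos\beta_k,\sin\beta_k)^\top$, $e_k^\perp=(-\sin\beta_k,\cos\beta_k)^\top$ and $\Sigma_k=e_ke_k^\top-e_k^\perp e_k^{\perp\top}$. We have

$$\sum_kp_k\gamma_k\Sigma_k=0,\qquad \beta_k\ne\beta_l\ \Longrightarrow\ t(k,l)=h_k+h_l. \tag{21}$$

*Blocks.* Set

$$H=D+2\bar h+1\le2D,\qquad N=\big\lceil200K^2H^2\max_kB_k^3(1+\epsilon_k)\big\rceil,\qquad n=\big\lceil32H^2\ln(60KHN)\big\rceil.$$

For a suitable absolute $A_0$, (8) gives $d\ge2nH$. Use $2nH$ coordinates as blocks $w_1,\dots,w_H\in\mathbb R^{2\times n}$. The losses will ignore the other coordinates. Client $k$ uses the orthonormal coordinates $x_{k,i}=e_k^\top w_i$ and $y_{k,i}=e_k^{\perp\top}w_i$.

Draw independent matrices $Z_i\in\mathbb R^{2\times n}$, for $1\le i\le H+2\bar h$, with independent centered Gaussian entries of variance $1/n$. Put $U_{k,i}=e_k^\top Z_i$ and $V_{k,i}=e_k^{\perp\top}Z_i$. For fixed $k$, all these vectors are independent.

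Let $\vartheta=\theta+1/H$. For a scale $\Lambda$ chosen below, the intended optimum is zero on the unused coordinates and has blocks

$$w_i^\circ=\Lambda e^{-\vartheta i}\operatorname{diag}(e^{-\psi/2},e^{\psi/2})Z_i.$$

In client $k$'s coordinates, this block is $(a_{k,i}U_{k,i},\,b_{k,i}V_{k,i})$, where

$$a_{k,i}=\Lambda e^{-\vartheta i-\sigma_k\psi/2},\qquad b_{k,i}=\Lambda e^{-\vartheta i+\sigma_k\psi/2}.$$

Set $b_{k,i}=0$ for $i>H$. By (20),

$$b_{k,i+2h_k}\le e^{-\phi_k-1/H}a_{k,i}. \tag{22}$$

*Records.* For $1\le i\le H$, link $i$ of client $k$ acts on $(x_{k,i},y_{k,i+2h_k})$. Its *true pair* is $(U_{k,i},V_{k,i+2h_k})$.

Give each link a list of $N$ pairs. The true pair occupies a uniformly random position, and the other entries are independent copies of it, called decoys. Each decoy receives an independent uniform retention probability in $[0,1]$. The true pair receives probability one. Given $Z$, these choices are independent across links and clients, and they define the task.

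A record from $P_k$ retains each listed pair independently with its probability. It then discards pairs containing a vector of norm above two.

For each link, apply Lemma 2 with $r=\rho_k/2$ and $\phi=\phi_k$ to the points $(a_{k,i}u,\,b_{k,i+2h_k}v)$ formed from the remaining pairs $(u,v)$. Use the zero function if none remains. When $i+2h_k>H$, the resulting function does not depend on its second argument, which we omit.

The record's loss is the sum of these link functions and the linear terms

$$\frac{\rho_k}2(1-e^{\phi_k})\,b_{k,i}\langle V_{k,i},y_{k,i}\rangle,\qquad 1\le i\le2h_k.$$

A linear term is omitted if $\|V_{k,i}\|>2$.

The summands act on disjoint orthonormal coordinates. The loss is therefore convex and $\rho_k$-smooth. Its squared gradient norm is $O(\Lambda^2\sum_ie^{-2\theta i})=O(\Lambda^2)$.

Choose $\Lambda=\Theta(\lambda)$ so that every such loss is $\lambda/2$-Lipschitz. Then every record is admissible, whichever pairs it retains, and $\|\nabla F_k-\nabla F\|\le\lambda\le\lambda_k$.

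*The optimum.* For $0<\eta<1$, a chi-square variable satisfies $\Pr[|\chi_n^2/n-1|\ge\eta]\le2e^{-n\eta^2/8}$. Apply this with $\eta=1/(2H)$ to the true vectors and to their differences from the decoys. There are at most $3KHN$ such vectors, and $(1+\eta)/(1-\eta)\le e^{2/H}$. With probability at least $0.9$, therefore:

- every true vector in use has norm at most two;
- every true pair $(U,V)$ and decoy $(u,v)$ of the same link satisfy $\|V-v\|\le e^{1/H}\|U-u\|$.

On this event, (22) gives (17) at each true point, in every record. At $w^\circ$, each record of client $k$ thus has gradient $\frac{\rho_k}2(1-e^{-\phi_k})x_{k,i}$ in coordinate $x_{k,i}$ and $\frac{\rho_k}2(1-e^{\phi_k})y_{k,i}$ in coordinate $y_{k,i}$.

Equivalently, its gradient in block $i$ is $(\gamma_k\Sigma_k-\mu_kI)w_i^\circ$. Lemma 1 and (21) give $\nabla F(w^\circ)=0$. Hence

$$\Pr[w^*=w^\circ]\ge0.9. \tag{23}$$

### 3) Information Cannot Arrive Early

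Fix a private protocol and its public coins, among which we include any coins of the server. Let $\Pi$ be the transcript of all posted messages.

For $0\le j\le H$, let $\mathcal A_k^j$ be the following randomized client, with $Z$ as a parameter. It draws its lists and records as above, except that the true pairs of links $j+1,\dots,H$ have retention probability zero. It then follows the protocol. Its behavior depends on $Z$ only through

$$\mathcal Z_k^j=\big((U_{k,i})_{i\le j},\ (V_{k,i})_{i\le j+2h_k}\big).$$

Let $Q_k^j$ be the conditional law of its next message, given its earlier messages and those it has received. Use a fixed default on histories of probability zero. Given $Z$, the clients' internal randomness is independent, so the real transcript is generated by the kernels $Q_k^H$.

In the *ideal process*, client $k$ instead uses $Q_k^{j_k(\tau)}$ in slot $\tau$, where

$$j_k(\tau)=\tau+\bar h-h_k.$$

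These kernels use only $Z_1,\dots,Z_{D+2\bar h}$. The ideal transcript is therefore independent of $Z_H$.

We also have the following causality property for $\tau\ge t(k,l)$:

$$\mathcal Z_l^{\,j_l(\tau-t(k,l))}\ \text{ is a function of }\ \mathcal Z_k^{\,j_k(\tau)}. \tag{24}$$

If $\beta_k=\beta_l$, the two clients use the same vectors, and (24) follows from $|h_k-h_l|\le t(k,l)$. Otherwise (21) shows that the left side involves only blocks $Z_i$ with $i\le j_k(\tau)$. The right side determines all those blocks.

*Lemma 4:* The real and ideal laws of $(Z,\Pi)$ are within TV distance $0.2$.

*Proof:* Let $\eta_k$ be the right side of (18) with $(B,\epsilon,\delta)=(B_k,\epsilon_k,\delta_k)$.

*One real client.* Fix $k$. In hybrid $j$, all other clients are ideal, and client $k$ uses $Q_k^{\max\{j,j_k(\tau)\}}$ in slot $\tau$. Hybrid $0$ is the ideal process. In hybrid $H$, client $k$ is real.

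Hybrids $j-1$ and $j$ differ only in slots with $j_k(\tau)\le j-1$. If there are none, they coincide. Otherwise let $\tau_1\le D$ be the last such slot.

Let $\Pi'$ consist of client $k$'s messages through slot $\tau_1$ and each other client $l$'s messages through slot $\tau_1-t(k,l)$. By the triangle inequality, $\Pi'$ contains every message on which its members can depend. All remaining messages are generated by the same kernels in both hybrids. It therefore suffices to compare the laws of $(Z,\Pi')$.

Let $Y=(U_{k,j},V_{k,j+2h_k})$, and let $Z^-$ consist of all other vectors $U_{k,i}$ and $V_{k,i}$. Then $Y$ and $Z^-$ are independent and together determine $Z$. By (24), the other clients' kernels used in $\Pi'$ depend only on $Z^-$. Given $Z^-$, these clients act as an adaptive supplier of messages that does not know $Y$. This supplier interacts with $\mathcal A_k^{j-1}$ in one hybrid and with $\mathcal A_k^j$ in the other.

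Condition on $Z^-$, on all random choices for client $k$'s other links, and on the ordered list of link $j$. The position $s$ of $Y$ in this list is still uniform, because the listed pairs are independent and identically distributed.

Let $X\in\{0,1\}^{B_k\times N}$ indicate which records retain which pairs of this link. The randomized map from $X$ to $\Pi'$ does not depend on $s$, and it is $(\epsilon_k,\delta_k)$-DP by Definition 1. The hybrids set column $s$ to zero and to one, respectively. The other columns have the distribution in Lemma 3.

That lemma bounds the distance between the hybrids by $\eta_k$, even when $s$, and hence $Y$, is revealed afterward. Summing over $j$ shows that making client $k$ alone real changes the law by at most $H\eta_k$.

*All clients.* Fix $Z$ and a transcript. Let $R_k$ and $J_k$ be the products of client $k$'s conditional probabilities under its real and ideal kernels. The real, ideal and one-real-client probabilities are

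$$P=\prod_kR_k,\qquad \tilde P=\prod_kJ_k,\qquad P^k=R_k\prod_{l\ne k}J_l.$$

For nonnegative numbers $x_k$, we have $(1-\prod_kx_k)_+\le\sum_k(1-x_k)_+$. Taking $x_k=R_k/J_k$ whenever $\tilde P>0$ gives

$$(\tilde P-P)_+\le\sum_k(\tilde P-P^k)_+.$$

Sum over transcripts and average over $Z$. The distance between the real and ideal laws is at most $H\sum_k\eta_k$. The terms containing $\delta_k$ contribute at most $0.1$ by (8) and $H\le2D$. The remaining terms contribute at most $0.1$ by the choice of $N$. ∎

### 4) Completing the Proof

In the ideal process, $\hat w$ is independent of $Z_H$. The second row of $w_H^\circ$ is a centered Gaussian vector with mean squared norm $\Lambda^2e^{-2\vartheta H+\psi}$. By Anderson's inequality, a ball of given radius has the largest probability under this law when it is centered at zero. Thus, in the ideal process,

$$\Pr\big[\|\hat w-w^\circ\|^2\le\tfrac12\Lambda^2e^{-2\vartheta H}\big]\le\Pr[\chi_n^2\le n/2]\le2e^{-n/32}\le0.1.$$

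By Lemma 4, this probability is at most $0.3$ in the real process. Combining this with (23) and strong convexity, with probability at least $0.6$ we have

$$F(\hat w)-F(w^*)\ge\frac\mu4\Lambda^2e^{-2\vartheta H}=\frac\mu4\Lambda^2e^{-2-2\theta(2\bar h+1)}\,e^{-2\theta D}.$$

This holds for every value of the public coins. Every task in the construction is admissible, so the worst-case expected error is at least the average over the construction. Since $\Lambda=\Theta(\lambda)$, (9) follows. ∎
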